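# Regret Bounds for Discounted MDPs on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\gamma$-regret of Liu and Su compares a non-episodic learner with the optimal discounted values of the states it visits. Its minimax rate over $T$ steps and $S$ states scales as $\sqrt{ST}$, but the lower bounds that establish this force the learner through every state. We determine how far the rate improves when the learner may stay where it is or walk along an undirected graph with arbitrary unknown state rewards. Suppose that balls of radius $j$ have $O(b^j)$ vertices, and let $\kappa=\max\{1,\ln b/\ln(1/\gamma)\}$. Up to logarithmic factors, the minimax $\gamma$-regret is $S^{\max\{1/8,\,(\kappa-1)/(2\kappa)\}}\sqrt T$ when $T$ is large and $T^{\max\{2/3,\,\kappa/(\kappa+1)\}}$ when $S$ is large. The exponent of $S$ is therefore below $1/2$ for every $\gamma$, and it can fall to $1/8$ but no further.

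## 1 Introduction

A learner that is never reset is hard to evaluate, because the best part of its environment may be too far away to matter. Liu and Su (2020) proposed to judge it by its $\gamma$-regret, which charges it only for discounted opportunities available from its own trajectory. They proved a lower bound of order $\sqrt{SAT}$ for MDPs with $S$ states and $A$ actions, and an upper bound with the same dependence on $S$, $A$ and $T$ up to logarithms.

Their motivation and their lower bound describe different situations. In the motivating example, a long corridor separates a poor region from a rich one, and the learner is right to remain in the poor region. In the lower bound, the learner is carried around a directed cycle and must solve a bandit problem at each state. The freedom to settle somewhere, for which the measure was designed, plays no part in the bound.

We ask how much that freedom is worth. Consider a robot with a map, which earns a noisy reward at its current location and can stay or step to an adjacent location. To compete with the best long-run average, it must inspect the whole map. To have small $\gamma$-regret, it only needs a place that is not worth leaving. Its task is a noisy local search in which each observation has a cost.

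We find the minimax regret of this task up to logarithmic factors. It depends on the number $\kappa$, which compares the growth of the map with the discount.

| | $T\ge S^2$ | $S\ge T^{4/3}$ |
|---|---|---|
| $1\le\kappa\le 4/3$ | $S^{1/8}\sqrt T$ | $T^{2/3}$ |
| $4/3\le\kappa\le2$ | $S^{(\kappa-1)/(2\kappa)}\sqrt T$ | $T^{2/3}$ |
| $\kappa\ge2$ | $S^{(\kappa-1)/(2\kappa)}\sqrt T$ | $T^{\kappa/(\kappa+1)}$ |

No smoothness or unimodality of the rewards is assumed. The last column shows that sublinear $\gamma$-regret is possible however many states there are.

## 2 Preliminaries

Let $G$ be a connected undirected graph with vertex set $\mathcal S$, at most $S$ vertices, distance $d$ and diameter $D$. In a *navigation MDP* on $G$, the learner at state $s_t$ receives an independent reward $r_t\in[0,1]$, whose distribution depends only on $s_t$ and has mean $\mu(s_t)$. It then chooses $s_{t+1}$ to be $s_t$ or a neighbor of $s_t$. It knows $G$, $\gamma\in(0,1)$ and $T\ge2$, but not the reward distributions.

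The normalized optimal value and the *gap* of a state are
$$U(s)=(1-\gamma)V^{*,\gamma}_s=\max\,(1-\gamma)\sum_{k\ge0}\gamma^k\mu(v_k),\qquad g(s)=U(s)-\mu(s)\in[0,1],$$
where the maximum is over trajectories with $v_0=s$. The $\gamma$-regret is
$$\mathrm{Regret}_\gamma(T)=\sum_{t=0}^{T-1}\big(U(s_t)-r_t\big),\qquad\text{so that}\qquad \mathbb E[\mathrm{Regret}_\gamma(T)]=\mathbb E\sum_{t=0}^{T-1}g(s_t).$$
Suppose a walk of length at most $j$ leads from $v$ to $u$, and $\mu\ge\mu(v)$ along it. Following the walk and then staying at $u$ shows that
$$g(v)\ge\gamma^j\big(\mu(u)-\mu(v)\big).\tag{1}$$

For real $b>1$ and $C\ge1$, we say that $G$ has *growth* $(C,b)$ if every ball of radius $j$ has at most $Cb^j$ vertices. Define
$$\kappa=\max\Big\{1,\frac{\ln b}{\ln(1/\gamma)}\Big\}.$$
Every graph of maximum degree $b+1\ge3$ has growth $(3,b)$. Every connected subgraph of a lattice $\mathbb Z^n$ has growth $(C,1/\gamma)$ with $C=\max_j(2j+1)^n\gamma^j$. Thus gridworlds and mazes have $\kappa=1$ for every $\gamma$.

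Our rates are
$$\Psi_1=\min\big\{S^{1/8}\sqrt T,\ T^{2/3}\big\},\qquad \Psi_2=\min\big\{S^{\frac{\kappa-1}{2\kappa}}\sqrt T,\ T^{\frac{\kappa}{\kappa+1}}\big\},\qquad\Psi=\max\{\Psi_1,\Psi_2\}.$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\gamma$, $b$ and $C$. A tilde also hides powers of $\log T$.

## 3 Related Work

For general tabular MDPs, He, Zhou and Gu (2021) sharpened the bounds of Liu and Su (2020) to $\tilde\Theta(\sqrt{SAT/(1-\gamma)})$ for sufficiently large problems. Their hard instances are also arranged in a directed cycle. Ji and Li (2023) gave a model-free algorithm with the optimal rate, and Zamir, Zurek and Chen (2026) obtained variance-dependent bounds.

Navigation MDPs are the graph bandits of Zhang, Johansson and Li (2022). They bound the undiscounted regret $T\max_s\mu(s)-\mathbb E\sum_t r_t$ by $O(\sqrt{ST\log T}+DS\log T)$. Since $U\le\max_s\mu(s)$, this also bounds the $\gamma$-regret. We know of no earlier bound for this class that improves on $\sqrt{ST}$. Our rate $\Psi$ tends to $\min\{\sqrt{ST},T\}$ as $\gamma\to1$ with $b$ fixed.

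Our methods draw on noiseless local search. Aldous (1983) introduced the random warm start, which finds a local optimum of a bounded-degree graph with $O(\sqrt S)$ queries. Brânzei, Choo and Recker (2024) showed that this is nearly optimal on expanders. Our lower bounds adapt the relational adversary method of Aaronson (2006), including his device of resampling the tail of a hidden path. We use layers to prevent self-intersections, as the clock of Zhang (2009) does.

Other local benchmarks have been studied. Bowling and Zinkevich (2012) obtain size-independent local regret under full information. Yu and Mannor (2011), Combes and Proutière (2014) and Nguyen et al. (2020) study noisy search on graphs under unimodality or convexity assumptions. The ratio $\ln b/\ln(1/\gamma)$ and its threshold at $2$ also appear in planning with a simulator (Bubeck and Munos, 2010).

## 4 Lower Bounds

There are two obstacles to finding a place to settle. The first is a long, gentle ascent that is expensive both to follow and to skip. The second is a large reward hidden among many poor states.

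In both theorems, $C\ge C_0:=16\big(b/(b-1)\big)^3$, the numbers $S$ and $T$ exceed a constant, and the initial state is arbitrary. Appendices A and B contain the proofs.

**Theorem 1.** There is a graph with growth $(C,b)$, at most $S$ vertices and diameter $O(\log S)$ on which, for every randomized learner, some choice of Bernoulli rewards gives
$$\mathbb E[\mathrm{Regret}_\gamma(T)]=\Omega\big(\Psi_1/\log T\big).$$

**Theorem 2.** If $\kappa>1$, there is a graph with growth $(C,b)$, at most $S$ vertices and diameter $O(\log S)$ on which, for every randomized learner, some choice of Bernoulli rewards gives
$$\mathbb E[\mathrm{Regret}_\gamma(T)]=\Omega\big(\Psi_2/\sqrt{\log T}\big).$$

When $\kappa=1$ we have $\Psi=\Psi_1$. The minimax regret is therefore $\tilde\Omega(\Psi)$ for every $\kappa$.

## 5 Upper Bounds

A *scale* is a power of two in $[1/(2T),1]$. Put
$$L=\Big\lceil\frac{4\ln(2T)}{1-\gamma}\Big\rceil,\qquad \Lambda=4CL^3,\qquad Q=\frac{\Psi^2}{T}\ge1 .$$
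There are at most $L$ scales, and each is at least $\gamma^L$. We use three particular scales:

- $\epsilon$ is the smallest scale that is at least $\Psi/T$.
- $R$ is the largest scale that is at most $\min\{1,S/\Psi\}$.
- If $\Psi<T^{2/3}$, then $K$ is the smallest scale that is at least $\Psi^3/T^2$.

The learner maintains a *center* $c$, a *level* $\lambda$, a *pool* $\mathcal P\subseteq\mathcal S$ and a threshold $\theta$. The level serves as a lower bound on $\mu(c)$. A pair $(u,\sigma)$ of a vertex and a scale is *allowed* if $u\in\mathcal P$ or $\sigma\ge\theta$.

---

**Algorithm 1: Local Search with Detours**

**Sample**$(v,\rho)$. Stay at $v$ for one step and record the reward. Then draw at most one of the allowed pairs $(u,\sigma)$ with $\gamma^{d(v,u)}\sigma>\rho$, each with probability
$$p(u,\sigma)=\rho\,\sigma\, b^{-d(v,u)}/\Lambda .$$
If a pair is drawn, make a *detour*: walk to $u$, run Raise$(u,\sigma)$, and walk back.

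**Test**$(v,x,\sigma)$. For $\rho=1,\frac12,\dots,\sigma$, perform a *round* of $L/\rho^2$ calls to Sample$(v,\rho)$. Return *no* as soon as a round has mean reward below $x+\sigma-\rho/2$. If none does, return *yes*.

**Raise**$(v,\sigma)$. Run Test$(v,\lambda+\sigma,\sigma)$. If it returns *no*, then $v$ is *rejected*. If it returns *yes*, set $c\gets v$ and $\lambda\gets\lambda+\sigma$. This is a *rise of size* $\sigma$. At a rise, all tests in progress are abandoned, and the learner walks back along any unfinished detours.

**Screen**$(Z,\sigma)$. Visit the vertices of $Z$ along a tour. At each $v\in Z$, repeat Raise$(v,\sigma)$ until that call rejects $v$.

**Climb**. Repeatedly walk to $c$ and call Sample$(c,\epsilon)$.

**Main program.** Start with $c=s_0$, $\lambda=\theta=0$ and $\mathcal P=\emptyset$. Stop after $T$ steps.

1. For each scale $\sigma$ with $1>\sigma\ge R$, in decreasing order, run Screen$(\mathcal S,\sigma)$.
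2. If $\kappa\ge2$ or $\Psi\ge T^{2/3}$, Climb until time runs out.
3. Let $Z$ consist of $\lceil LQ^2\rceil$ independent uniform vertices. Run Screen$(Z,K)$, and then set $z\gets\lambda+2K$.
4. Climb until $\lambda\ge z+2K$.
5. Repeat the following *epoch*. Let $\eta$ be the largest scale that is at most $(\lambda-z)/2$, and set $\theta\gets(1-\gamma)\eta/4$. Perform (a), (b) and (c), ending the epoch at the first rise of size at least $\theta$.
   - (a) Set $\mathcal P\gets\{c\}$ and grow it by depth-first search. Test each new neighbor $v$ of $\mathcal P$ once with Test$(v,\lambda-2\eta,\eta)$, and add it to $\mathcal P$ if the answer is *yes*.
   - (b) Run Screen$(\mathcal P,K)$.
   - (c) Climb.

---

Test is a standard elimination test, in the manner of Even-Dar, Mannor and Mansour (2006), and step 3 is Aldous's warm start. Three further features matter for the analysis:

- Detours are recursive, so the samples taken on a detour can trigger detours at coarser scales.
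- Step 5 searches a whole connected high region at a coarse scale before it resumes climbing.
- Small improvements outside the pool are ignored, which keeps the number of epochs logarithmic.

Any pair that can be drawn has $d(v,u)<L$. The growth condition therefore gives
$$\sum_{(u,\sigma)}p(u,\sigma)\le\sum_{(u,\sigma)}\frac{p(u,\sigma)}{\sigma}\le\frac{\rho\,CL^2}{\Lambda}=\frac{\rho}{4L}.\tag{2}$$
In particular, the draw is well defined.

**Theorem 3.** On every navigation MDP with growth $(C,b)$, at most $S$ states and diameter $D$, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Regret}_\gamma(T)]=O\big(\Psi\log^6T+\min\{S,D\Psi\}\log T\big).$$
The second term can be omitted if $\kappa\ge2$ or $\Psi\ge T^{2/3}$.

Together with Theorems 1 and 2, this shows that the minimax regret for $C\ge C_0$ is $\tilde\Theta(\Psi)$ whenever $\kappa\ge2$, $S\le T^{4/7}$ or $S\ge T^{4/3}$. This covers the table in Section 1. Over graphs of diameter $O(\log S)$, the minimax regret is $\tilde\Theta(\Psi)$ for all $\kappa$ and all relative sizes of $S$ and $T$.

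### 5.1 Proof of Theorem 3

A round at scale $\rho$ *fails* if its mean differs from $\mu(v)$ by more than $\rho/2$. Each round uses fresh rewards, which we may regard as drawn when it begins. By Hoeffding's inequality, it fails with conditional probability at most $2e^{-L/2}\le1/(2T^2)$. At most $T$ rounds are begun.

Fix a set of $\lceil|\mathcal S|/Q^2\rceil$ vertices with the highest means. The set $Z$ in step 3 *fails* if it misses all of them. This has probability at most $e^{-L}\le1/T$.

Stop the run just before the algorithm first acts on a failed round or a failed $Z$. This changes the expected regret by at most $2$. All statements below concern the stopped run.

We use the following terms.

- The *price* of a call to Sample$(v,\rho)$ is $\rho$. A test at scale $\sigma$ has total price at most $2L/\sigma$, excluding its detours.
- A *main sample* is a sample that is not part of a detour.
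- A pair $(u,\sigma)$ drawn by Sample$(v,\rho)$ is a *hit* if $\mu(u)\ge\lambda+2\sigma$. The *weight* of the sample is $\sigma^{\kappa-1}\rho^{-\kappa}$ if it draws a hit, and zero otherwise.

The next three lemmas are proved in Appendices C, D and E. Write $\mu^*=\max_s\mu(s)$.

**Lemma 4.** The following hold throughout the run.

(i) $\mu(c)\ge\lambda$. After Screen$(Z,\sigma)$, every $v\in Z$ has $\mu(v)<\lambda+2\sigma$.

(ii) During the screen at scale $\sigma$ in step 1, $\mu^*-\lambda\le4\sigma$. After step 1, $\mu^*-\lambda\le2R$.

(iii) There are $O(L)$ epochs. In each, $\eta\ge K$ and $|\mathcal P|\le Q^2$.

(iv) Every call to Sample$(v,\rho)$ has $\mu(v)\ge\lambda-4\rho$. If $\rho<\theta$, then $v\in\mathcal P$, and every vertex outside $\mathcal P$ that is adjacent to $\mathcal P$ has mean less than $\lambda-\eta$.

**Lemma 5.** Every call to Sample$(v,\rho)$ satisfies
$$g(v)\le13L\rho+4L\Lambda\,\mathbb E[\text{weight of the sample}\mid\text{past}].$$

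**Lemma 6.** The total price of the main samples is $O(L^2\Psi)$. The total weight of all samples is $O(L^2\Psi)$.

Let $\Pi\le T$ be the total price of all samples, and let $\Pi_0$ be that of the main samples. Every other sample belongs directly to the test of one detour, so
$$\Pi\le\Pi_0+\sum_{\text{detours }(u,\sigma)}\frac{2L}{\sigma}.$$
Taking expectations and using (2) gives $\mathbb E\Pi\le\mathbb E\Pi_0+\frac12\mathbb E\Pi$. Hence $\mathbb E\Pi=O(L^2\Psi)$. Summing Lemma 5 over the samples and applying Lemma 6, we find that the expected sum of gaps over all sampling steps is
$$O(L^3\Psi)+O(L\Lambda\cdot L^2\Psi)=O(L^6\Psi).$$

Every remaining step is a move and has gap at most $1$. Charge each detour $3L$ moves. This pays for going out and coming back, and also for walking to a new center found during Climb. By (2), the expected total charge is at most $\mathbb E\Pi$.

For the main program, a connected set of $n$ vertices can be toured in $2n$ moves. Step 1 is nonempty only if $S<\Psi$. Its tours and the subsequent walk to $c$ therefore take $O(L\Psi)$ moves. This completes the proof when step 2 applies.

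Otherwise $\Psi<T^{2/3}$, so $Q^2\le\Psi$. The tour in step 3 takes $O(\min\{S,D|Z|\})=O(L\min\{S,D\Psi\})$ moves. The search and tour of the pool take $O(Q^2)$ moves per epoch. Finally, there are $O(L)$ walks to the center between phases, each of length at most $D\le\min\{S,D\Psi\}$. Adding these bounds proves the theorem. $\square$

## 6 Technical Discussions

### 6.1 Scope of the Bounds

Knowledge of the graph is unnecessary when $T$ is large. A learner with $A$ actions can discover all transitions in at most $S^2A$ steps by repeatedly walking to a state with an untried action. Theorem 3 then holds with $S^2A$ added.

The directed cycle of Liu and Su has known deterministic transitions and linear growth, and it still forces regret of order $\sqrt{SAT}$. Those properties alone thus give no improvement. Our analysis uses the learner's ability to remain at a state and keep earning its reward.

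On gridworlds and mazes, Theorem 3 gives $\tilde O(\min\{S^{1/8}\sqrt T+S,\ T^{2/3}\})$ for every fixed $\gamma$. For the second bound, run the algorithm with $\max\{S,T^{4/3}\}$ in place of $S$. Our hard graphs are not lattice subgraphs, and we do not claim that this bound is optimal for lattices.

We have not optimized the dependence of the constants on $\gamma$. We also leave open whether the travel term in Theorem 3 is needed on graphs of large diameter when $\kappa<2$ and $T^{4/7}<S<T^{4/3}$.

### 6.2 Lower Bound Proof Techniques

The usual hard instance for local search is a thin rising path above a low background. Noise does little to hide such a path, since its vertices differ greatly from their other neighbors. We therefore replace each of the $q$ vertices of the path by a tree with $q$ exits of nearly equal height. The learner must either resolve the small slope inside the tree or probe many exits. Each layer holds $q^2$ candidate trees, which makes skipping ahead equally expensive. The graph has $\Theta(q^4)$ vertices and forces regret about $\sqrt{qT}$.

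The proof needs a version of the adversary method in which observations are noisy and their cost depends on the instance. Lemma 7 provides it by charging each observation to the instance in which the observed state is worse.

### 6.3 Upper Bound Proof Techniques

The exponent $1/8$ has the following informal explanation. Climbing a height $K=Q\epsilon$ in steps of $\epsilon$ costs about $Q/\epsilon$. The same budget buys $Q^2$ tests at scale $K$. Testing $Q^2$ random vertices leaves about $S/Q^2$ higher ones, and a connected set of those can be searched within the budget when $S\le Q^4$. Balancing $Q/\epsilon$ against $\epsilon T$ gives $\sqrt{QT}=S^{1/8}\sqrt T$.

This account omits the main difficulty. The cost of sampling a vertex depends on rewards elsewhere that the learner has not seen. Detours deal with this: whenever an unseen reward makes a sample expensive, that sample has a proportionate chance of discovering it. The excess cost can then be charged to increases in the level.

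## A Proof of Theorem 1

Both lower bounds use the following lemma.

**Lemma 7.** Consider finitely many navigation MDPs, indexed by $x$, with a common graph and initial state. Suppose they have Bernoulli rewards with means $\mu_x\in[\frac14,\frac34]$, and let $g_x$ denote their gaps. Let $(X,Y)$ be random indices with the same joint law as $(Y,X)$. Assume that, for some $\delta,\beta>0$:

(i) with probability at least $1/2$, $\ g_X(v)+g_Y(v)\ge\delta$ for all $v$;

(ii) $\mathbb E\big[(\mu_Y(v)-\mu_X(v))_+^2\mid X\big]\le\beta\, g_X(v)$ for all $v$.

Then every learner has expected $\gamma$-regret at least $\frac1{24}\min\{\delta T,1/\beta\}$ on one of the MDPs.

*Proof.* It suffices to bound the expected regret $\mathcal R$ of a deterministic learner on the random MDP $X$. The state $s_t$ is then a function of the reward history $\xi\in\{0,1\}^t$. Let $P_x(\xi)$ be the probability of that history in MDP $x$, and define
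$$\psi(p,p')=\frac{pp'}{p+p'}\le\min\{p,p'\},\qquad W_t=\sum_{\xi\in\{0,1\}^t}\psi\big(P_X(\xi),P_Y(\xi)\big).$$
Thus $W_0=1/2$.

For $\alpha,\alpha'\in[\frac14,\frac34]$, put $\pi=p/(p+p')$ and $m=\pi\alpha+(1-\pi)\alpha'$. Direct calculation gives
$$\psi(p,p')-\psi(p\alpha,p'\alpha')-\psi\big(p(1-\alpha),p'(1-\alpha')\big)=\psi(p,p')\,\frac{\pi(1-\pi)(\alpha-\alpha')^2}{m(1-m)}.$$
The right side is nonnegative. Since $m(1-m)\ge3/16$, it is at most
$$\tfrac43\big[p(\alpha'-\alpha)_+^2+p'(\alpha-\alpha')_+^2\big].$$
Apply this to every history, with $\alpha=\mu_X(s_t)$ and $\alpha'=\mu_Y(s_t)$. Symmetry and (ii) give
$$\mathbb E[W_t-W_{t+1}]\le\tfrac83\beta\,\mathbb E\sum_\xi P_X(\xi)\,g_X(s_t(\xi)).$$
Hence $W_t\le\frac12$ and $\mathbb E[\frac12-W_t]\le\frac83\beta\mathcal R$ for all $t\le T$.

Let $\mathcal E$ be the event in (i). By symmetry again,
$$2\mathcal R=\sum_{t<T}\mathbb E\sum_\xi\big[P_X(\xi)g_X(s_t)+P_Y(\xi)g_Y(s_t)\big]\ge\delta\sum_{t<T}\mathbb E[\mathbf 1_{\mathcal E}W_t]\ge\delta T\Big(\frac14-\frac83\beta\mathcal R\Big).$$
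If $\mathcal R\le1/(24\beta)$, this gives $\mathcal R\ge\delta T/16$. $\square$

**The graph.** Let $q=2^k\ge8$, $w=2k+3$ and $M=qw$, and write $[q]=\{1,\dots,q\}$.

For every $(i,a,a')\in[q]^3$, take a complete binary tree $H(i,a,a')$ with $2q$ leaves, called a *hub of layer* $i$. Its diameter is $w-1$. Label $q$ of its leaves as entrances $1,\dots,q$ and the others as exits $1,\dots,q$. For $i<q$, join exit $e$ of $H(i,a,a')$ to entrance $a$ of $H(i+1,a',e)$.

Add a complete binary tree with $4q^4$ leaves, called the *ground*, and join each hub vertex to its own ground leaf. The ground has diameter $8k+4<4w\le M/2$. The whole graph has fewer than $12q^4$ vertices, maximum degree $4$ and diameter $O(k)$.

**The heights.** Fix $x\in[q]^q$ and put $x_{-1}=x_0=1$. The *active* hub of layer $i$ is $H(i,x_{i-2},x_{i-1})$. Let $e_i$ be its exit $x_i$. Let $o$ be the ground leaf joined to the root of $H(1,1,1)$. With distances measured inside the tree that contains $v$, define
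$$f_x(v)=\begin{cases}iw-\operatorname{dist}(v,e_i)&\text{if $v$ is in the active hub of layer $i$},\\-\operatorname{dist}(v,o)&\text{if $v$ is in the ground},\\-M&\text{if $v$ is in an inactive hub}.\end{cases}$$
The *summit* $e_q$ is the only vertex of height $M$.

Let $\Delta_x(v)$ be the maximum of $(f_x(u)-f_x(v))_+$ over the neighbors $u$ of $v$. Every vertex other than the summit has $\Delta_x(v)\ge1$, because $o$ leads into the first active hub and $e_i$ leads into the next one. Every vertex of an inactive hub has $\Delta_x(v)\ge M/2$, because of its ground neighbor.

**The random pair.** Let $X$ be uniform on $[q]^q$, and let $I$ be independent and uniform on $[q]$. Obtain $Y$ from $X$ by redrawing the coordinates $I,\dots,q$ independently and uniformly. The law of $(X,Y)$ is symmetric. The two summits differ with probability at least $1-1/q$. We claim that
$$\mathbb E\big[(f_Y(v)-f_X(v))_+^2\mid X\big]\le\frac{16w^2}{q}\,\Delta_X(v).\tag{3}$$
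The left side vanishes on the ground and at the summit of $X$. Let $v$ be any other vertex, in layer $i$.

- *Its hub is active under $X$.* Its height can increase by at most $w$. An increase requires either $I=i$, or $I<i$ and $Y_{i-1}=X_{i-1}$. These events have total probability at most $2/q$, so the left side of (3) is at most $2w^2/q$.
- *Its hub is inactive under $X$.* Its height can increase by at most $2M$, and only if the hub becomes active. This requires either that $I=i-1$ and $Y_{i-1}$ takes a prescribed value, or that $I\le i-2$ and both $Y_{i-2}$ and $Y_{i-1}$ take prescribed values. The total probability is at most $2/q^2$, so the left side is at most $8M^2/q^2=(16w/q)(M/2)$.

This proves (3).

**The growth condition.** Replace each edge by a path of length $\ell=\lceil\log_b3\rceil$. Counting non-backtracking walks shows that a sphere of radius $j$ has at most $4\cdot3^{\lceil j/\ell\rceil}\le12b^j$ vertices. The new graph therefore has growth $(C_0,b)$. It has $O(q^4)$ vertices and diameter $O(\log q)$.

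Give each new vertex the smaller of the heights of the two endpoints of its edge. Set $\mu_x=\frac12+\epsilon f_x$, where $\epsilon\le1/(4M)$ is chosen below.

For a new vertex $v$, let $\underline v$ be an endpoint of its edge with the smaller height under $X$. For an original vertex, let $\underline v=v$. Then $f_X(v)=f_X(\underline v)$ and $f_Y(v)\le f_Y(\underline v)$. Moreover, $\underline v$ is the summit of $X$ only if $v$ is. Apply (1) to the walk from $v$ through $\underline v$ to the highest original neighbor of $\underline v$. For $v$ other than the summit this gives
$$g_X(v)\ge\gamma^{2\ell}\epsilon\,\Delta_X(\underline v),$$
and at the summit the inequality is trivial. Together with (3), this verifies the hypotheses of Lemma 7 with
$$\delta=\gamma^{2\ell}\epsilon,\qquad\beta=\frac{16w^2\epsilon}{q\gamma^{2\ell}}.$$

Take $\epsilon=\sqrt{q/T}/(4w)$, which is at most $1/(4M)$ when $q^3\le T$. Then
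$$\delta T=\frac1\beta=\frac{\gamma^{2\ell}\sqrt{qT}}{4w}.$$
Finally, take the largest $q=2^k$ for which $q^3\le T$ and the graph has at most $S$ vertices. Then $q=\Omega(\min\{S^{1/4},T^{1/3}\})$ and $w=O(\log T)$, which proves the theorem. $\square$

## B Proof of Theorem 2

**The graph.** We use a wrapped butterfly graph with leaves attached. Let $n_i=2^{\lfloor i\log_2b\rfloor}$ and $k_i=n_{i+1}/n_i$. For $m\ge3$, put $\mathcal X=\prod_{i=0}^{m-1}[k_i]$ and $n=|\mathcal X|\in(b^m/2,b^m]$. Any $w\le m$ cyclically consecutive numbers among $k_0,\dots,k_{m-1}$ have product at most $4b^w$.

The *core* vertices are the pairs $(i,y)\in\mathbb Z_m\times\mathcal X$. Join $(i,y)$ to $(i+1,y')$ whenever $y$ and $y'$ agree outside coordinate $i$. Attach one leaf to each core vertex. The graph has $2mn$ vertices. Any two vertices $(i,y)$ and $(i,y')$ are joined by a core walk of length $m$, so the diameter is $O(m)$.

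To check the growth, take a core walk of length at most $j$ and lift its first coordinate to $\mathbb Z$. Its range is an interval, of length $w$ say. Let $a$ be the distance from the start to the endpoint visited first, and let $e$ be the distance from the other endpoint to the final position. Then $a+w+e\le j$. Given $a$, $w$, $e$ and the orientation, there are at most $4b^w$ possible final vertices. Counting two orientations and doubling to include leaves, every ball of radius $j$ has at most
$$16\sum_{a+w+e\le j}b^w\le C_0b^j$$
vertices.

**The rewards.** Fix $x\in\mathcal X$ and $\sigma\le\frac14$. Core vertices have mean $\frac12$. The leaves attached to the $m$ vertices $(i,x)$ are *high* and have mean $\frac12+\sigma$. All other leaves are *low* and have mean $\frac12-\sigma$. By (1), core vertices have gap at least $\gamma^{m+1}\sigma$, and low leaves have gap at least $\gamma\sigma$.

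Let $X$ and $Y$ be independent and uniform on $\mathcal X$, with $n\ge2$. With probability at least $1/2$ they differ, and then no leaf is high in both. Only a low leaf can increase its mean from $X$ to $Y$, and it does so by $2\sigma$ with probability $1/n$. Hence Lemma 7 applies with
$$\delta=\gamma^{m+1}\sigma=\Omega\big(n^{-1/\kappa}\sigma\big),\qquad\beta=\frac{4\sigma}{\gamma n}.$$

If $n\le T^{\kappa/(\kappa+1)}$, we may take $\sigma=\frac14\sqrt{n^{1+1/\kappa}/T}$. Both $\delta T$ and $1/\beta$ are then $\Omega\big(n^{(\kappa-1)/(2\kappa)}\sqrt T\big)$.

Choose the largest $m$ with $n\le T^{\kappa/(\kappa+1)}$ and $2mn\le S$. Then $m=O(\log T)$ and $n=\Omega(\min\{S/\log T,\ T^{\kappa/(\kappa+1)}\})$, which proves the theorem. $\square$

## C Proof of Lemma 4

Since the algorithm never acts on a failed round, Test$(v,x,\sigma)$ has three properties:

- The answer *yes* implies $\mu(v)\ge x$.
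- The answer *no* implies $\mu(v)<x+\sigma$.
- Reaching the round at scale $\rho<1$ implies $\mu(v)\ge x-2\rho$, because the round at scale $2\rho$ was passed.

(i) This follows from the first two properties and the fact that $\lambda$ never decreases.

(ii) Apply (i) to the preceding screen of $\mathcal S$. If there was none, then $\sigma=\frac12$ or $R=1$, and the claim follows from $\mu^*\le1$.

(iii) Throughout step 5 we have $2K\le\lambda-z\le1$, so $\eta\ge K$. At the start of an epoch, $\eta>(\lambda-z)/4$. A completed epoch therefore multiplies $\lambda-z$ by at least $1+(1-\gamma)/16$, and there are $O(L)$ epochs.

By (i), every vertex of the set $Z$ in step 3 has mean below $z$. Since $Z$ did not fail, at most $S/Q^2$ vertices have mean at least $z$. Step 3 is reached only if $\Psi<T^{2/3}$. In that case $\Psi\ge\Psi_1=S^{1/8}\sqrt T$, which means that $S\le Q^4$. Every vertex put in the pool has mean at least $\lambda-2\eta\ge z$. Hence $|\mathcal P|\le Q^2$.

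(iv) The level does not change while a test is in progress, because a rise abandons it. Every test has $x\ge\lambda-2\sigma$, and its samples have $\rho\ge\sigma$. The third property thus gives $\mu(v)\ge\lambda-4\rho$ when $\rho<1$. For $\rho=1$ this is trivial, and for the main samples of Climb it follows from (i).

Now suppose $\rho<\theta$. Before step 5 we have $\theta=0$, and in step 5(a) all prices are at least $\eta\ge\theta$. So the sample occurs in step 5(b) or 5(c), after the pool is complete. Every outside neighbor of the pool received the answer *no*, and so has mean less than $\lambda-\eta$.

A detour at a scale below $\theta$ is allowed only to a vertex of $\mathcal P$. Thus every rise that does not end the epoch leaves $c$ in $\mathcal P$, and all main samples of steps 5(b) and 5(c) are in $\mathcal P$. If the sample instead belongs to a detour, that detour has scale $\sigma\le\rho<\theta$, and again $v\in\mathcal P$. $\square$

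## D Proof of Lemma 5

Define
$$N=\{u\notin\mathcal P:\mu(u)<\lambda+4\theta\},\qquad\Gamma=\max_{u\notin N}\gamma^{d(v,u)}\big(\mu(u)-\lambda\big)_+ ,$$
with $\Gamma=0$ if the maximum is over the empty set. Along an optimal trajectory from $v$,
$$U(v)-\lambda=(1-\gamma)\sum_{k\ge0}\gamma^k\big(\mu(v_k)-\lambda\big).$$
Since $d(v,v_k)\le k$, the terms with $v_k\notin N$ contribute at most $L\Gamma+\gamma^L\le L\Gamma+\rho$.

The terms with $v_k\in N$ contribute at most $4\theta$, which is at most $4\rho$ if $\rho\ge\theta$. If $\rho<\theta$, then $v\in\mathcal P$ by Lemma 4(iv), and there are no such terms until the first time $k$ at which the trajectory leaves $\mathcal P$. At that time $\mu(v_k)<\lambda-\eta$, so $v_k\in N$. These terms then contribute at most
$$-(1-\gamma)\gamma^k\eta+4\theta\gamma^{k+1}\le0 .$$
In both cases, using $\mu(v)\ge\lambda-4\rho$, we obtain
$$g(v)\le L\Gamma+9\rho .$$

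This proves the lemma if $\Gamma\le4\rho$. Otherwise, let $u$ attain $\Gamma$ and put $j=d(v,u)$. Let $\sigma$ be the power of two with $2\sigma\le\mu(u)-\lambda<4\sigma$. Then $\gamma^j\sigma>\Gamma/4>\rho$, so $\sigma$ is a scale. Since $u\notin N$, either $u\in\mathcal P$ or $\sigma>\theta$. The pair $(u,\sigma)$ can therefore be drawn, and it is a hit.

Since $b\le\gamma^{-\kappa}$ and $\kappa\ge1$, we have $(b\gamma)^j\le\gamma^{-j(\kappa-1)}\le(\sigma/\rho)^{\kappa-1}$. Consequently
$$\Gamma\le4\gamma^j\sigma=4\Lambda\,p(u,\sigma)\,\frac{(b\gamma)^j}{\rho}\le4\Lambda\,p(u,\sigma)\,\sigma^{\kappa-1}\rho^{-\kappa}.$$
The right side is at most $4\Lambda$ times the expected weight of the sample. $\square$

## E Proof of Lemma 6

**Parameters.** The definitions of $\epsilon$ and $R$, together with $\Psi\ge\Psi_2$, give
$$\epsilon T\le2\Psi,\qquad R^{\kappa-1}\epsilon^{-\kappa}\le\min\{1,S/\Psi\}^{\kappa-1}(T/\Psi)^\kappa\le\Psi.\tag{4}$$
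If step 1 is nonempty, then $S/R\le2\Psi$. If step 3 is reached, then
$$K\ge\epsilon,\qquad Q^2/K\le\Psi,\qquad K/\epsilon^2\le2\Psi,\qquad R/K^2\le\Psi.\tag{5}$$
The last inequality uses $R\le S/\Psi\le Q^4/\Psi$.

By Lemma 4(i) and (ii), the rises during the screen at scale $\sigma$ in step 1 have total size at most $4\sigma$. All rises after step 1 have total size at most $2R$.

**Prices.** Each completed or abandoned main test in a screen at scale $\sigma$ ends with the rejection of its vertex or with a rise of size at least $\sigma$.

A screen in step 1 thus has $O(S)$ main tests. Summing over scales, their price is $O(LS/R)=O(L\Psi)$.

Steps 3 and 5(b) together have $O(LQ^2+R/K)$ main tests. Degrees are at most $Cb$, so step 5(a) has $O(LQ^2)$ main tests over all epochs. Each of these tests has price at most $2L/K$. By (5), their total price is $O(L^2\Psi)$.

The main samples of Climb have total price at most $\epsilon T\le2\Psi$. This proves the first claim.

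**Weights.** Let $\rho_0$ be the current screening scale in step 1. Let it be $K$ in steps 3, 5(a) and 5(b), and $\epsilon$ during Climb. All prices and all rises within a phase are at least its $\rho_0$.

The test launched by a hit cannot return *no*. It stays in progress until the next rise or the end of the run. The hits between two consecutive rises are therefore nested, and their scales strictly increase. There are at most $L$ of them, and the next rise is at least as large as each of their scales.

Assign to a rise of size $h$ the *charge* $h^{\kappa-1}\rho_0^{-\kappa}$. The total weight up to the last rise is then at most $L$ times the total charge. At most $L$ hits follow the last rise, and each has $2\sigma\le\mu^*-\lambda$. By Lemma 4(ii), each has weight $O(1/R)=O(\Psi)$ in step 1, and at most $R^{\kappa-1}\epsilon^{-\kappa}\le\Psi$ afterwards. It remains to show that the total charge is $O(L\Psi)$.

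In step 1, the screen at scale $\sigma$ has at most four rises, each of charge $O(1/\sigma)$. Their total over all scales is $O(1/R)=O(\Psi)$.

If $\kappa\ge2$, the later rises have total charge at most $(2R)^{\kappa-1}\epsilon^{-\kappa}$, which is $O(\Psi)$ by (4).

Suppose now that $\kappa<2$. Since $h\ge\rho_0$, each later charge is at most $h/\rho_0^2$. By (4), each is also $O(\Psi)$. We treat the phases in turn.

- *Step 2.* Here $\Psi\ge T^{2/3}$, so the total charge is at most $1/\epsilon^2\le\Psi$.
- *Steps 3, 5(a) and 5(b).* Their total charge is at most $2R/K^2\le2\Psi$.
- *Step 4.* The level starts at $z-2K$, so all rises but the last have total size at most $4K$. The total charge is $O(K/\epsilon^2+\Psi)=O(\Psi)$.
- *Step 5(c).* All rises but the last have size below $\theta$ and so occur in $\mathcal P$. The pool has just been screened at scale $K$, so by Lemma 4(i) their total size is at most $2K$. The total charge is $O(\Psi)$ per epoch.

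There are $O(L)$ epochs, so the total charge is $O(L\Psi)$. $\square$
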